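# Learning approximate generalized Nash equilibria of strongly monotone games without a common time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study payoff-based learning of a generalized Nash equilibrium (GNE) by exponentially stable nonlinear agents whose time constants are arbitrarily different and unknown to each other. First, we prove an obstruction in two quadratic games: if a fast agent rejects slow drift, as classical extremum seeking does, then no deterministic controller of a sufficiently slow opponent finds the equilibrium under arbitrarily small worst-case measurement errors. Second, we design a controller that overcomes the obstruction in smooth, strongly monotone games with compact local sets and affine coupling constraints. Each agent runs a constant-rate clock matched to its own dynamics and measures only its own cost and a memoryless price. From rest and a default initialization, each agent stays within $\varepsilon$ of its best response after a time proportional to *its own* time constant. The joint decision stays within $\varepsilon$ of the variational GNE after a time proportional to the largest one. The factor is polynomial in the dimension, the regularity constants and $1/\varepsilon$, and independent of the time constants. From arbitrary controller states, once the plants have settled, at most one further transient per agent occurs.

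## 1 Introduction

Devices that share a resource rarely share a time scale: a battery settles in seconds, a thermal load in hours, and both may draw from the same feeder. When costs can only be measured, extremum seeking control (ESC) is a standard way to steer such agents to a generalized Nash equilibrium (GNE) [4]. Each agent perturbs its decision, correlates its cost with the perturbation, and descends. The correlation yields the partial gradient only if the other agents do not react to the perturbation. For this reason, the usual designs make every agent adapt more slowly than every perturbation and every plant. The slowest device then sets the pace for all, and everyone must know that pace. We ask whether each agent can instead be tuned to its own dynamics alone.

*Literature review:* The stability theory of ESC [12] was carried over to Nash games in [7], [15]. Krilašević and Grammatico [9], whose model we adopt, treat coupling constraints and nonlinear agents. They use one time-scale parameter for all plants, a dynamic coordinator, and an excitation assumption on closed-loop signals. In [10], they allow static, unconstrained agents to sample asynchronously. There, the periods have rational ratios, and gains and frequencies are chosen once those ratios are known. The rates in [20] for asynchronous games deteriorate polynomially with a bound on the asynchronism. Other payoff-based methods let the step sizes vanish on a schedule [1], [18], [19], so they respond ever more slowly to changes in the game.

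Unequal time scales can even change the limit. A fast learner follows the probes of a slow one, who then learns a Stackelberg equilibrium instead of a Nash equilibrium. This is shown in [21] for derivative-free learning and in [16] for ESC. We know of no payoff-based scheme for general strongly monotone games whose tuning and guarantees are uniform in the ratios of the time scales.

*Contribution:* We explain the difficulty and then remove it.

- We show that, in two quadratic games, a fast agent that rejects slow drift hides the Nash equilibrium from every deterministic controller of a sufficiently slow opponent, under arbitrarily small worst-case measurement errors (Theorem 1).
- We design an ESC scheme for smooth, strongly monotone games with compact local sets, affine coupling constraints and exponentially stable agents. It reaches any prescribed accuracy, and each agent learns at its own speed (Theorems 2–4). The clocks have arbitrary constant rates. The bounds are explicit, polynomial and independent of those rates. No excitation assumption is needed.

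The scheme has two ingredients. The first is a gain rule under which a satisfied agent stops, and later resumes at the speed at which it is being pushed. The second is a family of perturbations that stay almost orthogonal under every rescaling of time. We borrow dead zones [14], send-on-delta triggers [13] and one-coincidence frequency hopping [3]. The analysis combines a velocity-type energy, as in [6], [17], with a time weight, as in regularization estimates for monotone evolutions [2].

*Notation:* Bold symbols stack the variables of all agents, and $\boldsymbol u_{-i}$ omits agent $i$. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $[\cdot]_+$ is the componentwise positive part. For a closed convex set $S$, $\mathrm{proj}_S$ is the projection and $\mathrm N_S$ the normal cone. The oscillation of a function on an interval is the diameter of its image. Signals are right-continuous.

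## 2 Multi-agent dynamical systems with individual time scales

Agent $i\in\mathcal I=\{1,\dots,N\}$ has state $x_i\in\mathcal X_i$, decision $u_i\in\mathbb R^{m_i}$ and measured cost $y_i$:
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(\boldsymbol x)+\nu_i. \tag{1}$$
Here $\nu_i$ is a measurable error signal. Let $m=\sum_i m_i$.

The local sets $\Omega_i$ are nonempty, compact and convex, with product $\boldsymbol\Omega$. The feasible set is $\mathcal U=\{\boldsymbol u\in\boldsymbol\Omega\mid A\boldsymbol u\le b\}$, where $A=[A_1,\dots,A_N]$. To leave room for probing, the model is defined on the sets $\Omega_i^+=\Omega_i+\mathbb B$, with product $\boldsymbol\Omega^+$. A single constant $K\ge1$ bounds all data except the time constants.

**Standing Assumption 1 (Stable agents).** For each $i$, there are $\tau_i>0$ and a steady-state mapping $\pi_i:\Omega_i^+\to\mathcal X_i$ with the following property. For every $x_i(0)\in\mathcal X_i$ and every Lipschitz input with values in $\Omega_i^+$, (1) has a unique solution in $\mathcal X_i$ for all $t\ge0$, and $z_i=x_i-\pi_i(u_i)$ satisfies
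$$\|z_i(t)\|\le Ke^{-t/\tau_i}\|z_i(0)\|+K\tau_i\operatorname{ess\,sup}\|\dot u_i\|. \tag{2}$$

This is the usual tracking bound for a uniformly exponentially stable plant [8, Sec. 9.6]. Slowing a plant down changes $\tau_i$ but not $K$.

The steady-state costs are $J_i(\boldsymbol u)=h_i(\pi_1(u_1),\dots,\pi_N(u_N))$. The pseudo-gradient $F$ stacks the partial gradients $\nabla_{u_i}J_i$.

**Definition 1 (Variational GNE).** A point $\boldsymbol u^*\in\mathcal U$ is a variational GNE (v-GNE) if, for some $\lambda^*\ge0$,
$$0\in F(\boldsymbol u^*)+A^\top\lambda^*+\mathrm N_{\boldsymbol\Omega}(\boldsymbol u^*),\qquad \lambda^{*\top}(A\boldsymbol u^*-b)=0. \tag{3}$$

**Standing Assumption 2 (Regularity).** Each $h_i$ is $K$-Lipschitz, and $\|A\|\le K$. On $\boldsymbol\Omega^+$, each $J_i$ has a $K$-Lipschitz gradient, and $|J_i|$, $\|\nabla J_i\|$ and $\|A\boldsymbol u-b\|$ are at most $K$.

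**Standing Assumption 3 (Strong monotonicity).** $F$ is $\mu$-strongly monotone on $\boldsymbol\Omega^+$ with $\mu=1/K$, and (3) has a solution with $\|\lambda^*\|\le K$.

A solution of (3) exists under Slater's condition. The point $\boldsymbol u^*$ is unique, and no agent can improve on it by a feasible unilateral deviation [4].

Fix an accuracy $\varepsilon\in(0,1]$. Agent $i$ knows $\tau_i$, $\Omega_i$, $A_i$ and the numbers $N,m,K,\varepsilon$. It knows nothing about $\tau_j$ for $j\ne i$. Besides $y_i$, it receives the price
$$\lambda=\rho^{-1}[A\boldsymbol u-b]_+, \tag{4}$$
where $\rho$ is fixed in (6). The price has neither a state nor a clock, and it is absent when there are no coupling constraints. The best response of agent $i$ to the current decisions and price is
$$B_i(\boldsymbol u)=\operatorname*{argmin}_{w\in\Omega_i}\ J_i(w,\boldsymbol u_{-i})+\lambda^\top A_iw .$$

## 3 An obstruction for drift-rejecting agents

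Take two scalar agents with $\Omega_i=[-1,1]$, no coupling constraints, $x_2(0)=0$ and $\nu_1=0$:
$$\begin{aligned}\dot x_1&=-x_1+u_1,& h_1&=\tfrac12(x_1-\beta x_2)^2,\\ \tau\dot x_2&=-x_2+u_2,& h_2&=\tfrac12x_2^2+x_1-\beta x_2,\end{aligned} \tag{5}$$
where $\beta=\pm\frac12$ is unknown. Both games satisfy the Standing Assumptions with $K$ independent of $\tau$. The equilibrium is $(\frac14,\beta)$. In this section, controllers are causal and deterministic, and they give well-posed loops.

Fix a controller and an initial condition for agent 1. For a moving target $\zeta(\cdot)$, let $e_\zeta=x_1-\zeta$ be the closed-loop error when $y_1=\frac12(x_1-\zeta)^2$.

**Definition 2 (Drift rejection).** Agent 1 *rejects slow drift* if, for every $\nu>0$, there is $\varsigma>0$ such that $\sup_{t\ge0}|e_\zeta(t)-e_0(t)|\le\nu$ for all $\varsigma$-Lipschitz $\zeta:[0,\infty)\to[-1,1]$ with $\zeta(0)=0$.

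Classical ESC, $u_1=\hat u_1+a\sin\omega t$ with $\dot{\hat u}_1=-ky_1\sin\omega t$, is an example. In the coordinates $(x_1-\zeta,\hat u_1-\zeta)$, the target enters only through the additive disturbance $-\dot\zeta$. With the standard tuning, the undisturbed loop has an exponentially stable periodic solution [7], [12]. Drift rejection therefore holds from its region of attraction [8, Sec. 9.2].

**Theorem 1 (Masking).** *Let agent 1 in (5) reject slow drift, and let $\nu>0$. For all sufficiently large $\tau$ and every controller $y_2\mapsto u_2$ with values in $[-2,2]$, there are $\beta\in\{\pm\frac12\}$ and an error signal $|\nu_2|\le\nu$ such that $\limsup_{t\to\infty}|u_2(t)-u_2^*|\ge\frac12$.*

**Proof.** See Appendix A. ∎

The slow agent may know $\tau$ and the controller of its opponent, and it still fails. The remedy must come from the fast agent, who does not know that it is the fast one.

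## 4 Generalized Nash equilibrium learning for static agents

We first disregard the plants, and let the agents differ only in their clocks. Set
$$\rho=\frac{\mu\varepsilon^2}{K^2},\quad G=K+\frac{K^2}\rho,\quad \rho'=\frac{\mu\varepsilon^2}{6NG^2},\quad L=K\sqrt N+\frac{K^2}\rho+\frac1{\rho'}. \tag{6}$$
The agents seek an approximate zero of the penalized pseudo-gradient
$$\Phi(\boldsymbol v)=F(\boldsymbol v)+\tfrac1\rho A^\top[A\boldsymbol v-b]_++\tfrac1{\rho'}\big(\boldsymbol v-\mathrm{proj}_{\boldsymbol\Omega}(\boldsymbol v)\big). \tag{7}$$
On $\boldsymbol\Omega^+$, the mapping $\Phi$ is $\mu$-strongly monotone and $L$-Lipschitz. Its blocks satisfy $\|\Phi_i\|\le L$, and the first two terms of each block together have norm at most $G$.

### 4.1 Gradient-based case

The controller uses the constants
$$\delta=\frac{\mu\varepsilon}{8\sqrt N},\quad \Delta=\frac\delta{8N},\quad \eta=\frac{\mu\delta}{64nL},\quad \gamma=\frac{\mu\eta^2}{192L^3},\quad C=\frac{16NL^2}\mu,\quad M=\frac C{\gamma\delta}, \tag{8}$$
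where $n\ge N$ is the smallest integer with
$$\big(1+\tfrac1{32N}\big)^n>(n+1)M. \tag{9}$$
Since $M/n^2$ does not depend on $n$, we have $n=O(N\log(2NK/\varepsilon))$.

Agent $i$ has a period $T_i>0$ and a phase $\varphi_i$. Its *ticks* are the positive times in $\varphi_i+T_i\mathbb Z$, and the *window* of a tick $t$ is $[t-T_i,t]$. It maintains a nominal decision $v_i$. At each tick, it obtains an approximation $\hat\theta_i$ of the window average of $\nabla_{u_i}J_i+A_i^\top\lambda$ and stores the *estimate*
$$g_i=\mathrm{proj}_{G\mathbb B}(\hat\theta_i)+\tfrac1{\rho'}\big(v_i-\mathrm{proj}_{\Omega_i}(v_i)\big). \tag{10}$$
Between ticks,
$$\dot v_i=-\frac\gamma{T_i}\phi(g_i,r_i),\qquad \phi(g,r)=\min\Big\{1,\frac{\|g\|^n}{r^n}\Big\}\frac g{\|g\|}, \tag{11}$$
with $\phi(0,r)=\phi(g,\infty)=0$. Thus $r_i\in(0,\infty]$ is the radius of a soft dead zone.

The radius is adapted with the help of a marker $q_i\ge0$ and an integer counter $c_i\ge0$. At a tick, let $p_i$ and $p_i^-$ be the new and the previous value of $\|g_i\|$. The agent increases $c_i$ by one and then applies the following rules, in order.

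- **(R1)** If $|p_i-q_i|\ge\Delta$, set $r_i\leftarrow\min\{r_i,\,p_ic_i^{1/n}\}$, then $q_i\leftarrow p_i$ and $c_i\leftarrow0$.
- **(R2)** If $|p_i-p_i^-|\ge\Delta$, set $r_i\leftarrow\min\{r_i,2\delta\}$.
- **(R3)** If $p_i\ge2\delta$, set $r_i\leftarrow\min\{r_i,2\delta\}$.
- **(R4)** If $p_i\le\delta$, set $r_i\leftarrow\infty$.

We require $v_i(0)\in\Omega_i$. All other initial values are arbitrary, and so is $\hat\theta_i$ for a window that starts before time $0$.

Rule (R4) stops a satisfied agent, so that it ignores the probes of slower agents. Rule (R1) matches its speed to its environment: if $p_i$ took $c_i$ periods to change by $\Delta$, the agent moves at no less than $1/c_i$ of its top speed. Rules (R2) and (R3) restore the gain after an abrupt change or at a large gradient. We call a tick a *restart* if (R3) changes $r_i$.

**Definition 3 (Learning at individual speeds).** A solution *learns at individual speeds from $t_0$* if the following hold.

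(a) Each agent restarts at most once after $t_0$, and never if $r_i(t_0)\le2\delta$. Let $\mathcal R$ consist of $t_0$ and these at most $N$ restart times.

(b) For each $i$, $\|u_i(t)-B_i(\boldsymbol u(t))\|\le\varepsilon$ for all $t\ge t_0$ outside $\mathcal R+[0,MT_i]$.

(c) $\|\boldsymbol u(t)-\boldsymbol u^*\|\le\varepsilon$ for all $t\ge t_0$ outside $\mathcal R+[0,M\max_iT_i]$.

We call the estimate at a tick $t$ *accurate* if
$$\Big\|g_i(t)-\frac1{T_i}\int_{t-T_i}^t\Phi_i(\boldsymbol v(s))\,ds\Big\|\le\eta. \tag{12}$$

**Theorem 2 (v-GNE seeking).** *Let the Standing Assumptions hold, and take any periods, any phases and any $t_0\ge0$. Consider a solution of (10), (11) and (R1)–(R4) with decisions such that $\|\boldsymbol u-\boldsymbol v\|\le\delta/L$. Then $u_i(t)\in\Omega_i+\varepsilon\mathbb B$ for all $i$ and $t$. If every estimate with window in $[t_0,\infty)$ is accurate, the solution learns at individual speeds from $t_0$.*

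**Proof.** See Appendix B. ∎

### 4.2 Data-driven case

We now obtain (12) from cost measurements. One frequency per coordinate would not suffice, because unknown clock ratios can bring any two frequencies into resonance. Set
$$\begin{gathered}a=\frac\eta{8m^2L},\qquad \bar\nu=\frac{a\eta}{16m},\qquad \xi=\frac{\bar\nu}{2K},\qquad \Lambda=2\sqrt{\frac C{\mu\xi}},\\ Q=\Big\lceil\frac{2(N+1)(1+\Lambda)}\xi\Big\rceil,\qquad P=(mQ)^2,\qquad \omega=8\pi Q^2P^3.\end{gathered} \tag{13}$$
Choose $mQ$ distinct primes $\kappa_{k,j}\le P$. For each coordinate $k\in\{1,\dots,m\}$, define the 1-periodic signal
$$d^k(\theta)=\sin(\omega\kappa_{k,j}\theta),\qquad \theta\in\big[\tfrac{j-1}Q,\tfrac jQ\big),\quad j=1,\dots,Q. \tag{14}$$
It vanishes at the endpoints of these $Q$ slots, so it is $\omega P$-Lipschitz. Let $d_i(t)$ stack $d^k((t-\varphi_i)/T_i)$ over the coordinates of agent $i$. The agent uses
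$$u_i=v_i+ad_i,\qquad \hat\theta_i=\frac1{T_i}\int_{t-T_i}^t\Big(\frac2a\,y_id_i+A_i^\top\lambda\Big)ds. \tag{15}$$

**Theorem 3 (v-GNE static learning).** *Let the Standing Assumptions hold, and let the agents use (10), (11), (15) and (R1)–(R4) with any periods and phases. Suppose that $|y_i(t)-J_i(\boldsymbol u(t))|\le2\bar\nu$ for all $i$ and all $t\ge t_0\ge0$. Then the solution learns at individual speeds from $t_0$, whatever was measured before $t_0$.*

**Proof.** See Appendix C. ∎

**Remark 1.** The primes need not be assigned centrally. For $p_0\in(0,1)$, replace $P$ by $\lceil(mQ)^2/p_0\rceil^2$, and let the agents draw their primes once, independently and uniformly. By a union bound, the primes are distinct with probability at least $1-p_0$.

## 5 Generalized Nash equilibrium learning for dynamical agents

For the plants (1), we keep the same controller. Its only link to the dynamics is the local condition
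$$T_i\ge\Theta\tau_i,\qquad \Theta=4K^2\sqrt N\,\omega P/\bar\nu. \tag{16}$$
This gives the main result.

**Theorem 4 (v-GNE dynamic learning).** *Let the Standing Assumptions hold and let $\varepsilon\in(0,1]$. The constants $M$, $\Theta$ and $1/\bar\nu$ depend only on $N,m,K,\varepsilon$, and are bounded by a polynomial in $m$, $K$ and $1/\varepsilon$.*

*Let the agents (1) use (10), (11), (15) and (R1)–(R4), with periods satisfying (16) and errors $|\nu_i|\le\bar\nu$. For all time constants, all phases and all initial states with $x_i(0)\in\mathcal X_i$ and $v_i(0)\in\Omega_i$, we have $u_i(t)\in\Omega_i+\varepsilon\mathbb B$ at all times. Moreover, the solution learns at individual speeds from*
$$t_0=\max_i\tau_i\cdot\ln\max\{1,\ 2K^2\|\boldsymbol z(0)\|/\bar\nu\},$$
*and $\|\boldsymbol z(t)\|\le\varepsilon$ for $t\ge t_0$.*

*In particular, if $\boldsymbol z(0)=0$, $r_i(0)=2\delta$ and $T_i=\Theta\tau_i$ for all $i$, then*
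$$\begin{aligned}\|u_i(t)-B_i(\boldsymbol u(t))\|&\le\varepsilon&&\text{for all }t>M\Theta\,\tau_i,\\ \|\boldsymbol u(t)-\boldsymbol u^*\|&\le\varepsilon&&\text{for all }t>M\Theta\max_j\tau_j.\end{aligned}$$

**Proof.** See Appendix D. ∎

**Remark 2 (Changing games).** Suppose that at a time $t_1\ge t_0$ the costs are replaced by others that satisfy the Standing Assumptions. The bound on $\boldsymbol z$ does not involve the costs, so Theorem 3 applies from $t_1$. The guarantee is the same after every change, and the agents need not be told of the change.

**Remark 3 (Merely monotone games).** If $F$ is only monotone and Slater's condition holds, each agent can add $\frac\varrho2\|u_i\|^2$ to its measurement. The proofs apply to the regularized costs with a larger $K$. Their v-GNE tends to the least-norm v-GNE as $\varrho\to0$ [5, Sec. 12.2]; see [11] for an ESC scheme without regularization. Property (c) thus extends, with constants that depend on the game but not on the $\tau_i$. We claim no polynomial bound in this case.

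## 6 Illustrative application

Consider loads $\tau_i\dot x_i=-x_i+u_i$ with setpoints in $[0,1]$, a feeder limit $\sum_iu_i\le b$ with $b>0$, and costs
$$h_i(\boldsymbol x)=\tfrac12(x_i-\bar x_i)^2+x_i\Big(\alpha_0+\alpha_1\sum_jx_j\Big),\qquad \alpha_1\ge0 .$$
The Jacobian of $F$ is $(1+\alpha_1)I+\alpha_1\mathbf 1\mathbf 1^\top\succeq I$. For parameters in a bounded range, the Standing Assumptions hold with $K$ independent of the $\tau_i$.

Let $T_i=\Theta\tau_i$, and let the tariff $\alpha_0$ change after $t_0$. By Remark 2, load $i$ then spends a total time of at most $(N+1)M\Theta\tau_i$ farther than $\varepsilon$ from its best response. If one load is replaced by a much slower one, the others keep both their tuning and this bound.

## 7 Conclusion

In strongly monotone games, stable agents can learn the v-GNE to any prescribed accuracy without agreeing on a time scale, and each can do so at its own speed. For this to be robust, fast agents must give up the drift rejection of classical ESC.

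The result has limits. Convergence is to a neighborhood, and coupling constraints may be violated during transients. The clock rates must be constant, the counters are unbounded, and the price is delivered without delay. The polynomial bounds have high degree and are not meant as tuning rules.

## A Proof of Theorem 1

Take $\varsigma$ from Definition 2, and let $\tau\ge2/\varsigma$. Let $(\bar x_2,\bar u_2)$ be the response of agent 2 in closed loop with the measurement $\frac12x_2^2+e_0(t)$. It does not depend on $\beta$, and it satisfies $|\bar x_2|\le2$ and $|\dot{\bar x}_2|\le4/\tau$.

For either value of $\beta$, the target $\zeta=\beta\bar x_2$ is admissible in Definition 2. Hence $\nu_2=e_0-e_\zeta$ satisfies $|\nu_2|\le\nu$. With this error, $(x_1,x_2)=(\zeta+e_\zeta,\bar x_2)$ solves the closed loop of (5), since
$$y_1=\tfrac12e_\zeta^2,\qquad y_2=\tfrac12\bar x_2^2+e_\zeta+\nu_2=\tfrac12\bar x_2^2+e_0 .$$
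So agent 2 plays $\bar u_2$ in both games, while the two values of $u_2^*$ differ by $1$. ∎

## B Proof of Theorem 2

Write $\Phi_i(t)$ for $\Phi_i(\boldsymbol v(t))$. We use the energy $S=\sum_iS_i$, where
$$S_i(t)=\frac\gamma{T_i}\Psi(\Phi_i(t),r_i(t)),\qquad \Psi(g,r)=\int_0^{\|g\|}\min\{1,(p/r)^n\}\,dp .$$
The function $\Psi$ is nonincreasing in $r$. It satisfies $\nabla_g\Psi=\phi$ and $0\le\Psi\le\|g\|\|\phi\|$. From (6) and (8), we have $\mu,\delta\le1\le L$, $\eta\le\Delta/8$ and $\gamma L\le\eta/192$.

*Outline of the proof:* We first confine the trajectory. We then show that, between restarts, the energy is at most $C$ divided by the elapsed time, whatever the periods. This bound limits the number of restarts. Finally, we convert small values of $\Phi_i$ into distances.

*Invariance:*

**Lemma 1.** *For any vectors $\hat\theta_i$, we have $\operatorname{dist}(v_i(t),\Omega_i)\le3\rho'G\le\varepsilon/2$ for all $t\ge0$.*

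**Proof.** Before the first tick, and between consecutive ticks, $v_i$ moves along a segment of length at most $\gamma\le\rho'G$. It thus suffices to show that the distance does not grow after a tick at which $e=v_i-\mathrm{proj}_{\Omega_i}(v_i)$ has $\|e\|>2\rho'G$. At such a tick, (10) gives $g_i^\top e\ge\|e\|^2/(2\rho')$ and $\|g_i\|\le3\|e\|/(2\rho')$. For $0\le h\le\gamma$, it follows that
$$\big\|e-hg_i/\|g_i\|\big\|^2\le\|e\|^2-\tfrac23h\|e\|+h^2\le\|e\|^2 .\qquad∎$$

*Energy decay:*

**Lemma 2.** *Let $0\le\sigma<t$. Suppose that no restart occurs in $(\sigma,t]$, and that every estimate with window in $[\sigma,t]$ is accurate. Then*
$$S(t)\le\frac C{t-\sigma},\qquad \int_\sigma^t(s-\sigma)^2\|\dot{\boldsymbol v}\|^2ds\le\frac{4C}\mu(t-\sigma). \tag{B.1}$$
*Moreover, $\|\Phi_i(t)\|\le3\delta$ if $t-\sigma>MT_i$.*

**Proof.** Shift time so that $\sigma=0$. Put $\|w\|_*^2=\int_0^ts^2\|w(s)\|^2ds$ and $E=\|\dot{\boldsymbol v}\|_*^2$. Almost everywhere,
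$$\dot{\boldsymbol v}^\top\dot\Phi\ge\mu\|\dot{\boldsymbol v}\|^2,\qquad \|\dot\Phi\|\le L\|\dot{\boldsymbol v}\|. \tag{B.2}$$

*Step 1: a measure that bounds the error terms.* For an interval $I$, let
$$D_i(I)=\int_{I\cap[0,t]}\Big(\frac{4s^2}{\eta^2}\|\dot\Phi_i(s)\|^2+4\Big)ds .$$
By (B.2), the total $D=\sum_iD_i([0,t])$ satisfies
$$D\le4L^2E/\eta^2+4Nt. \tag{B.3}$$
For $0<s\le t$ and $h>0$, call $[s-h,s]$ *active* for agent $i$ if $s-h<0$, or if $\Phi_i$ has oscillation at least $\eta$ on it. Every active interval satisfies
$$s^2/h\le D_i([s-h,s]). \tag{B.4}$$
Indeed, if $h\ge s/2$, then $s^2/h\le2s\le4\min\{h,s\}$, and the constant term in $D_i$ suffices. If $h<s/2$, the Cauchy–Schwarz inequality gives $\eta^2\le h\int_{s-h}^s\|\dot\Phi_i\|^2$, and every point of the interval exceeds $s/2$.

Call a time $s$ *rough* for agent $i$ if $[s-2T_i,s]$ is active, and *calm* otherwise.

*Step 2: velocity errors.* Define
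$$e_i=\frac\gamma{T_i}\big(\phi(\Phi_i,r_i)-\phi(g_i,r_i)\big),$$
so that $\|e_i\|\le2\gamma/T_i$ at all times.

At a calm time $s$, the window of the current estimate lies in $[s-2T_i,s]$, and so $\|g_i-\Phi_i(s)\|\le2\eta$. If $r_i=\infty$, then $e_i=0$. Otherwise, $\|g_i\|>\delta$ by (R4). Put $\vartheta=2\eta/\delta$, so that $4n\vartheta=\mu/(8L)$. The unit vectors along $g_i$ and $\Phi_i$ differ by at most $2\vartheta$. The ratio $\|\phi(\Phi_i,r_i)\|/\|\phi(g_i,r_i)\|$ lies between $(1-\vartheta)^n$ and $(1+\vartheta)^n$, hence within $2n\vartheta$ of $1$. Therefore, at calm times,
$$\|e_i\|\le\frac\mu{8L}\|\dot v_i\|. \tag{B.5}$$

For the rough times, (B.4) and Fubini's theorem give
$$\int_{\text{rough}}\frac{s^2}{T_i^2}\,ds\le\frac2{T_i}\int_0^tD_i([s-2T_i,s])\,ds\le4D_i([0,t]).$$
Combining the two cases and using (B.3) and (8), we obtain
$$\|\boldsymbol e\|_*\le\frac\mu{8L}\sqrt E+4\gamma\sqrt D\le\frac\mu{4L}\sqrt E+\sqrt{Nt}. \tag{B.6}$$

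*Step 3: jumps.* The term $S_i$ jumps upward only at a tick $s$ at which $r_i$ decreases. The jump is at most the new value $S_i(s)$.

If $s$ is rough, then (B.4) gives
$$s^2S_i(s)\le\gamma Ls^2/T_i\le2\gamma L\,D_i([s-2T_i,s]).$$
These intervals cover almost every point at most twice. So the rough ticks contribute at most $4\gamma LD_i([0,t])$.

If $s$ is calm, the last two estimates are accurate, and $|p_i-p_i^-|\le3\eta<\Delta$. Hence (R2) does not apply. By hypothesis, (R3) changes nothing. The decrease is therefore due to (R1), and the new radius is $p_ic^{1/n}$, where $c\ge1$ is the counter before its reset. Then $\|\phi(g_i,r_i)\|=1/c$, and (B.5) gives $S_i(s)\le2\gamma L/(cT_i)$.

We claim that $I=[s-(c+1)T_i,s]$ is active. This holds by definition if $I$ starts before $0$. Otherwise, (R1) last fired at $s-cT_i$, and it set the marker from an accurate estimate. Two window averages of $\Phi_i$ within $I$ then differ by at least $\Delta-2\eta\ge\eta$, which proves the claim. By (B.4), $s^2S_i(s)\le4\gamma LD_i(I)$.

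For different firings of (R1), the intervals $[s-cT_i,s]$ have disjoint interiors, and so do the intervals $[s-(c+1)T_i,s-cT_i]$. So the calm ticks contribute at most $8\gamma LD_i([0,t])$.

Altogether, the upward jumps of $s^2S(s)$ on $(0,t]$ sum to at most
$$12\gamma LD\le\tfrac\mu4E+LNt. \tag{B.7}$$

*Step 4: integration.* We have $\frac\gamma{T_i}\phi(\Phi_i,r_i)=e_i-\dot v_i$. With (B.2), this gives, almost everywhere,
$$\dot S\le-\mu\|\dot{\boldsymbol v}\|^2+L\|\boldsymbol e\|\|\dot{\boldsymbol v}\|,\qquad S\le L\sqrt N\big(\|\dot{\boldsymbol v}\|+\|\boldsymbol e\|\big).$$
Put $X=L\sqrt{Nt}$. Integrating the derivative of $s^2S(s)$, and using (B.7) and then (B.6), we find
$$\begin{aligned}t^2S(t)+\mu E&\le L\|\boldsymbol e\|_*\sqrt E+2X\big(\sqrt E+\|\boldsymbol e\|_*\big)+\tfrac\mu4E+X^2/L\\ &\le\tfrac\mu2E+\tfrac72X\sqrt E+3X^2/L\\ &\le\tfrac{3\mu}4E+16X^2/\mu .\end{aligned}$$
Thus $t^2S(t)+\frac\mu4E\le Ct$, which is (B.1).

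*Step 5: the bound on $\Phi_i$.* If $t$ is rough, then (B.1), (B.3) and (B.4) give
$$t\le\Big(\frac{32L^2C}{\mu\eta^2}+8N\Big)T_i\le MT_i .$$
If $t$ is calm and $\|\Phi_i(t)\|>3\delta$, then $\|g_i\|\ge2\delta$, and $r_i\le2\delta$ by (R3). Hence $\gamma\delta/T_i\le S_i(t)\le C/t$, and again $t\le MT_i$. ∎

*Number of restarts:*

**Lemma 3.** *Let $t^\dagger\in(t_0,\infty]$, and let every estimate with window in $[t_0,t^\dagger)$ be accurate. If $r_i(t)\le2\delta$ for some $t\in[t_0,t^\dagger)$, then agent $i$ has no restart in $(t,t^\dagger)$. In particular, each agent restarts at most once in $(t_0,t^\dagger)$.*

**Proof.** Suppose not. Let $t^*$ be the earliest restart that violates the claim, and let it belong to agent $i$. A restart sets the radius to $2\delta$, so each agent restarts at most once in $(t_0,t^*)$.

Only (R4) increases $r_i$. Hence agent $i$ has a last tick $t_*\in(t_0,t^*)$ with $p_i\le\delta$. On $[t_*,t^*)$, the radius $r_i$ is nonincreasing and larger than $2\delta$. Since (R3) changes $r_i$ at $t^*$, the condition of (R2) fails at all ticks in $(t_*,t^*]$. Thus $p_i$ goes from at most $\delta$ to at least $2\delta$ in increments smaller than $\Delta$.

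For each of the $N$ levels $\ell=\delta+8j\Delta$, $j=0,\dots,N-1$, let $s_\ell$ and $s'_\ell$ be the first ticks after $t_*$ with $p_i>\ell$ and $p_i>\ell+7\Delta$, respectively. Then $p_i(s_\ell)<\ell+\Delta$ and $p_i(s_\ell')<\ell+8\Delta\le2\delta$. So the intervals $(s_\ell,s'_\ell]$ are disjoint and lie in $(t_*,t^*)$. Agent $i$ has no restart there, and the other agents have at most $N-1$ in total. Fix a level $\ell$ whose interval contains no restart.

After every tick, $|p_i-q_i|<\Delta$, so $q_i(s_\ell)<\ell+2\Delta$. Consequently, (R1) next fires at a tick $t'$ with $p_i(t')<\ell+4\Delta$. It fires again at a tick $t''$ with $p_i(t'')<\ell+6\Delta$, and $s_\ell<t'<t''<s'_\ell$. With $c=(t''-t')/T_i$, we have
$$2\delta<r_i\le(\ell+6\Delta)c^{1/n}\quad\text{on }[t'',s'_\ell].$$

The estimate at $s'_\ell$ is accurate, and its window lies in $[t'',s'_\ell]$. So this window contains a time $s$ with $\|\Phi_i(s)\|\ge\bar\ell$, where $\bar\ell=\ell+\frac{13}2\Delta\in[\delta,2\delta]$. Since $\bar\ell/(\ell+6\Delta)\ge1+\frac1{32N}$, we get
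$$S_i(s)\ge\frac\gamma{T_i}\,\frac{\bar\ell}{n+1}\Big(\frac{\bar\ell}{r_i(s)}\Big)^n\ge\frac{\gamma\delta}{(n+1)cT_i}\Big(1+\frac1{32N}\Big)^n>\frac C{cT_i},$$
where the last step is (9). But Lemma 2 with $\sigma=t'$ gives $S(s)\le C/(s-t')\le C/(cT_i)$, a contradiction. ∎

*Distance to equilibrium:*

**Lemma 4.** *Let $\boldsymbol u\in\boldsymbol\Omega^+$. If $\|\Phi_i(\boldsymbol u)\|\le4\delta$, then $\|u_i-B_i(\boldsymbol u)\|\le\varepsilon$. If $\|\Phi_i(\boldsymbol u)\|\le4\delta$ for all $i$, then $\|\boldsymbol u-\boldsymbol u^*\|\le\varepsilon$.*

**Proof.** Put $R=\|\boldsymbol u-\boldsymbol u^*\|$, $R_1=\|[A\boldsymbol u-b]_+\|$ and $R_2=\operatorname{dist}(\boldsymbol u,\boldsymbol\Omega)$. The normal vector in (3) has norm at most $\sqrt NG$. With complementarity, this gives
$$(\boldsymbol u-\boldsymbol u^*)^\top F(\boldsymbol u^*)\ge-KR_1-\sqrt NGR_2 .$$
Since $\boldsymbol u^*$ is feasible, the inner products of $\boldsymbol u-\boldsymbol u^*$ with the two penalty terms in (7) are at least $R_1^2/\rho$ and $R_2^2/\rho'$. By strong monotonicity and completion of squares,
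$$\mu R^2\le R\|\Phi(\boldsymbol u)\|+\tfrac14\rho K^2+\tfrac14\rho'NG^2\le\tfrac\mu2(R\varepsilon+\varepsilon^2).$$
Hence $R\le\varepsilon$, which is the second claim.

For the first claim, freeze $\boldsymbol u_{-i}$ and $\lambda$. The mapping $H(w)=\nabla_{u_i}J_i(w,\boldsymbol u_{-i})+A_i^\top\lambda$ is $\mu$-strongly monotone, and $-H(B_i)\in\mathrm N_{\Omega_i}(B_i)$ has norm at most $G$. With $R=\|u_i-B_i\|$, the same computation gives $\mu R^2\le4\delta R+\frac14\rho'G^2$, so $R\le\varepsilon$. ∎

*Completion of the proof:* Lemma 1 and $\delta/L\le\varepsilon/2$ give $u_i\in\Omega_i+\varepsilon\mathbb B$. Lemma 3 with $t^\dagger=\infty$ gives (a). Let $t\ge t_0$ lie outside $\mathcal R+[0,MT_i]$, and let $\sigma$ be the last element of $\mathcal R$ before $t$. Lemma 2 gives $\|\Phi_i(\boldsymbol v(t))\|\le3\delta$, and hence $\|\Phi_i(\boldsymbol u(t))\|\le4\delta$. Lemma 4 now gives (b) and (c). ∎

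## C Proof of Theorem 3

*Outline of the proof:* The perturbations are almost orthogonal at every clock ratio. By Lemmas 2 and 3, the nominal decisions move too little to correlate with them. An induction over the ticks then shows that all estimates are accurate.

*Perturbation terms:*

**Lemma 5.** *Let $k\ne l$, $\alpha>0$ and $\varphi\in\mathbb R$. Each of the functions*
$$d^k(\theta),\qquad 2d^k(\theta)^2-1,\qquad d^k(\theta)\,d^l(\alpha\theta+\varphi)$$
*has an integral of modulus at most $2/Q$ over every interval in $[0,1]$.*

**Proof.** On each slot, the first two functions are sinusoids of frequency at least $\omega$. Their integrals are therefore at most $2Q/\omega\le2/Q$ in modulus.

For the third function, cut the interval at the slot boundaries of both factors. This gives at most $3Q\max\{1,\alpha\}$ pieces. On a piece where the factors use the primes $\kappa$ and $\kappa'$, the integral is at most $2/(\omega|\kappa-\alpha\kappa'|)$ in modulus.

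Different pairs of primes give different ratios $\kappa/\kappa'$, and these are at least $P^{-2}$ apart. So at most one pair has $|\kappa/\kappa'-\alpha|<1/(2P^2)$. Its pieces lie in a single slot of $d^k$ and contribute at most $1/Q$.

Every other pair satisfies $|\kappa-\alpha\kappa'|\ge\max\{1,\alpha\}/(4P^3)$. For $\alpha\le2P$, this follows from $|\kappa/\kappa'-\alpha|\ge1/(2P^2)$. For $\alpha>2P$, it follows from $\kappa/\kappa'\le\alpha/2$. These pieces contribute at most $24QP^3/\omega\le1/Q$ in total. ∎

*Motion of the other agents:* We have $\|\boldsymbol u-\boldsymbol v\|\le a\sqrt m\le\delta/L$. By Theorem 2, it suffices to prove that every estimate with window in $[t_0,\infty)$ is accurate.

Suppose not. Bounded intervals contain finitely many ticks, so there is an earliest inaccurate such estimate. Let it belong to agent $i$, with window $W=[t^\dagger-T_i,t^\dagger]$. By Lemma 3, the restarts cut $W$ into at most $N+1$ intervals. Consider one of them, $[\sigma,\sigma+h]$. Letting $t\uparrow\sigma+h$ in (B.1) and applying the Cauchy–Schwarz inequality gives
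$$\int_{\sigma+\xi h}^{\sigma+h}\|\dot{\boldsymbol v}\|\,ds\le\sqrt{\frac{4Ch}\mu}\,\frac1{\sqrt{\xi h}}=\Lambda. \tag{C.1}$$
This bound holds however fast the other agents are.

Let $\psi(s)$ be $J_i(\boldsymbol v(s))$ or one of the partial derivatives $\partial_lJ_i(\boldsymbol v(s))$. Then $|\psi|\le K$ and $|\dot\psi|\le K\|\dot{\boldsymbol v}\|$. Let $\tilde d$ be one of the functions in Lemma 5, rescaled to $W$. We bound $|\psi\tilde d|$ by $K$ on the first fraction $\xi$ of each interval, and integrate by parts on the rest. By Lemma 5, (C.1) and (13),
$$\Big|\frac1{T_i}\int_W\psi\tilde d\,ds\Big|\le K\xi+(N+1)\frac{2K}Q(1+\Lambda)\le2K\xi=\bar\nu. \tag{C.2}$$

*Estimation error:* On $W$, Taylor's formula gives
$$\big|y_i-J_i(\boldsymbol v)-a\nabla J_i(\boldsymbol v)^\top\boldsymbol d\big|\le\tfrac12Kma^2+2\bar\nu .$$
Let $k$ be a coordinate of agent $i$. Multiply by $2d^k/a$ and average over $W$. The perturbation of a coordinate $l\neq k$ of agent $j$ has the form in Lemma 5, with $\alpha=T_i/T_j$. By (C.2), the result differs from the average of $\partial_kJ_i(\boldsymbol v)$ by at most
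$$\Big(\frac2a+2m\Big)\bar\nu+Kma+\frac{4\bar\nu}a\le\frac{8\bar\nu}a+Kma\le\frac{5\eta}{8m}.$$
Over all coordinates of agent $i$, this error has norm at most $5\eta/8$.

Evaluating the price at $\boldsymbol u$ instead of $\boldsymbol v$ adds at most $La\sqrt m\le\eta/8$. The projection in (10) does not increase the error, because the exact average lies in $G\mathbb B$. The last term of (10) differs from its window average by at most $\gamma/\rho'\le\eta/8$. So (12) holds at $t^\dagger$, a contradiction. ∎

## D Proof of Theorem 4

The polynomial bounds follow from (6), (8), (9), (13) and (16), since $N\le m$.

Lemma 1 does not depend on the measurements, so $u_i(t)\in\Omega_i+\varepsilon\mathbb B\subseteq\Omega_i^+$ at all times. The inputs are Lipschitz, with
$$\|\dot u_i\|\le\frac{\gamma+a\sqrt m\,\omega P}{T_i}\le\frac{2\omega P}{\Theta\tau_i}.$$
By (2) and (16),
$$\|\boldsymbol z(t)\|\le Ke^{-t/\max_i\tau_i}\|\boldsymbol z(0)\|+\frac{\bar\nu}{2K}.$$
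For $t\ge t_0$, this is at most $\bar\nu/K\le\varepsilon$. Since $h_i$ is $K$-Lipschitz and $|\nu_i|\le\bar\nu$, we get $|y_i-J_i(\boldsymbol u)|\le2\bar\nu$ for $t\ge t_0$. Theorem 3 therefore applies.

If $\boldsymbol z(0)=0$ and $r_i(0)=2\delta$ for all $i$, then $t_0=0$, and $\mathcal R=\{0\}$ by (a). With $T_i=\Theta\tau_i$, the last two claims are (b) and (c). ∎
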